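# Computational limits of doubly-robust learning with missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** When responses are missing at random, minimizing the augmented inverse probability weighted risk gives an excess risk in which the errors $\delta$ and $\varepsilon$ of the two working models enter only through $\delta\varepsilon$. The augmented loss, however, has negative weights and is usually nonconvex. We determine when a learner can recover the product by repeatedly calling a standard solver for a class of $N$ predictors. For learners that return a member of the class, there is a dichotomy. Either the solver already accepts the augmented loss, or $N^{0.99}$ adaptive calls cannot improve on the order $\min(\delta,\varepsilon)$. The second case includes the quantile, Huber and hinge losses, even if the solver minimizes every convex loss. We then allow arbitrary predictors and classify the losses with finitely many responses and predictions. Given weighted empirical risk minimization, the product is attained by one call, by aggregation only, or by no efficient learner, according to the admissible points of the risk set. A related separation holds without the solver model, assuming that learning parity with noise is hard.

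**MSC2020 subject classifications:** Primary 62D10; secondary 68Q32, 68Q17.
**Keywords and phrases:** Missing responses, doubly-robust estimator, convex loss, empirical risk minimization, oracle complexity, admissibility.

## 1. Introduction

We study supervised learning from a sample in which some responses were never recorded. As an example, a hospital may want a short risk score for a diagnosis that is verified only for some patients. Verification depends on the whole medical record, whereas the score may use only a few variables and must belong to an interpretable class. The analyst has a program that fits this class to weighted complete data, and would like to use it for the incomplete data too.

Three approaches are standard when the responses are missing at random. Inverse probability weighting uses a working model for the missing mechanism, and its bias is of the order of the error $\delta$ of that model. Imputation uses a working model for the response, and its bias is of the order of the error $\varepsilon$ of that model. The augmented estimator of Robins et al. (1994) uses both and has bias of order $\delta\varepsilon$. This product is the reason that slowly converging working models can be used in semiparametric estimation (Chernozhukov et al., 2018) and in statistical learning (Foster and Syrgkanis, 2023).

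In learning, the augmented risk must also be minimized. Liu and Goldberg (2020) identified convexity as a main obstacle. They showed that the augmented quadratic loss is convex, built a doubly-robust kernel machine on this fact, and left other convex losses open.

Several ways around the obstacle are known. For the quadratic loss, one regresses a pseudo-response on the covariates (Kennedy, 2023). In classification and policy learning, a negative weight can be moved to the other labels (Dudík et al., 2011; Athey and Wager, 2021). Related identities are used with noisy labels (Natarajan et al., 2013; Patrini et al., 2016). Yu et al. (2025) analyzed stochastic gradient descent for smooth and strongly convex finite-dimensional risks. Closest to our question, Vansteelandt and Morzywołek (2023) and van der Laan et al. (2024) adjusted the imputations so that ordinary software can be used. Their guarantees require a sieve that approximates the target class. It is natural to ask whether some scheme of reweighting, imputing and refitting works for every class.

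The existing lower bounds do not answer this question. Those of Balakrishnan et al. (2023) are statistical and place no limit on computation. Hazan and Koren (2016) proved a computational lower bound for online learning with a black-box solver, and we adopt their way of counting calls. With complete independent observations, one call to such a solver is enough. We know of no earlier computational lower bound for doubly-robust learning.

Our first contribution is a dichotomy for proper learners, which must return a member of the class (Theorem 4.1). If the solver does not accept the augmented loss, then improving on $\min(\delta,\varepsilon)$ requires a nearly exhaustive search of the class. In particular, the convexity that Liu and Goldberg (2020) used as a sufficient condition is necessary: for general classes, no short sequence of convex losses can replace a nonconvex augmented loss. The lower bound extends to general one-step losses (Proposition 4.1).

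The second contribution concerns learners that may leave the class. For weighted empirical risk minimization and finite losses, Theorem 4.4 gives the following classification, where "yes" means that polynomially many calls attain the product $\delta\varepsilon$.

| Randomized predictions | Example | Proper learner | Arbitrary learner |
|---|---|---|---|
| All are admissible | 0–1 loss | yes | yes |
| Not all are admissible, but each has a unique admissible improvement | Ordinal absolute loss | no | yes |
| One has two admissible improvements | Classification with rejection | no | no |

The logistic loss and the quadratic loss for a binary response behave as in the last row. Finally, Theorem 4.5 gives an explicit class with polynomial-time empirical risk minimization for which double robustness is cryptographically hard.

Section 2 describes the model, and Section 3 presents the learners. Section 4 states the results, and Section 5 discusses their scope. The proofs are in Appendix A.

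## 2. Preliminaries

Let $X\in\mathcal X$ be the covariates and $Y\in\mathcal Y$ the response. Let $R=1$ if $Y$ is observed and $R=0$ otherwise. The data are $n$ independent copies of $(X,R,RY)$. Predictions may depend on a given function $V\in\mathcal V$ of $X$, possibly $X$ itself. All spaces are standard Borel and all functions of the data are measurable.

Let $\mathcal A$ be the set of predictions and $L:\mathcal Y\times\mathcal A\to[0,1]$ the loss. Bounded losses are rescaled to this range without comment. Write $L_y=L(y,\cdot)$, and let $\mathbf 1_y$ denote the point mass at $y$. For a function $c$ on $\mathcal A$ and a finitely supported signed measure $z$, put $c(z)=\sum_tc(t)z(t)$. A *mixed prediction* is a finitely supported probability measure on $\mathcal A$. A predictor $f$ maps $\mathcal V$ to mixed predictions, and its risk is $\mathcal R(f)=\mathrm E\,L_Y(f(V))$.

Denote the propensity score by $\pi^0(x)=\mathrm P(R=1\mid X=x)$, and the law of $Y$ given $X=x$ by $Q^0_x$. The working models $\widehat\pi$ and $\widehat Q$ are fixed, as when they are fitted on a separate sample.

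**Assumption 2.1.** *Given $X$, the variables $R$ and $Y$ are independent. Both $\pi^0$ and $\widehat\pi$ take values in $[p,1]$, where $0<p<1$.*

**Assumption 2.2.** *The $L_2(\mathrm P)$ norms of $\widehat\pi(X)-\pi^0(X)$ and of the total variation distance $\mathrm{TV}(\widehat Q_X,Q^0_X)$ are at most $\delta$ and $\varepsilon$, respectively, where $\delta,\varepsilon\in(0,1]$.*

Throughout, we write
$$\eta=\min(\delta,\varepsilon),\qquad \mathrm{Err}=\mathrm E\big\{|\widehat\pi(X)-\pi^0(X)|\,\mathrm{TV}(\widehat Q_X,Q^0_X)\big\}\le\delta\varepsilon .$$

The class is a list $\mathcal F=(f_1,\dots,f_N)$ of functions from $\mathcal V$ to $\mathcal A$, with $N\ge2$. A solver is described by the set $\mathcal C\subset\mathbb R^{\mathcal A}$ of costs that it accepts.

**Assumption 2.3.** *The set $\mathcal C$ is a convex cone, closed in the product topology, that contains all constants and all $L_y$.*

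Let $\mathcal C^*$ consist of the finitely supported $z$ with $c(z)\ge0$ for all $c\in\mathcal C$. Every such $z$ has total mass zero. By the separation theorem,
$$c\in\mathcal C\iff c(z)\ge0\ \text{ for all }z\in\mathcal C^*. \tag{2.1}$$
In particular, $\mathcal C$ contains every mixture of the $L_y$.

Two cones are of special interest. The smallest possible one, $\mathcal C_L$, describes empirical risk minimization with nonnegative weights and arbitrary imputed responses. When $\mathcal A$ is an interval and $L$ is convex, the cone $\mathcal C_{\rm cvx}$ of all convex functions describes a solver for every convex loss.

**Definition 2.1.** A *call* is one of two operations.

- A *fit* takes finitely many pairs $(v_j,c_j)\in\mathcal V\times\mathcal C$. It returns the smallest index $i$ that minimizes $\sum_jc_j(f_i(v_j))$, together with the whole function $f_i$.
- A *look-up* takes an index $i$ and returns $f_i$.

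A *learner with $T$ calls* knows the data, the working models, the spaces, $L$, $\mathcal C$, $N$, $p$, $\delta$ and $\varepsilon$. It accesses $\mathcal F$ through at most $T\ge1$ adaptive calls and returns a predictor $\widehat f$. It may use randomness and unlimited computation. It is *proper* if it returns the index of a member of $\mathcal F$.

An *instance* specifies $\mathcal X$, $V$, $\mathrm P$, $\widehat\pi$, $\widehat Q$ and $\mathcal F$, subject to Assumptions 2.1 and 2.2. The excess risk of a learner on an instance is
$$\mathcal E=\mathrm E\,\mathcal R(\widehat f)-\min_{i\le N}\mathcal R(f_i).$$

## 3. Learners with missing responses

### 3.1. Weighted, imputed and augmented learners

Let $\widehat H_x=\int L_y\,\widehat Q_x(dy)$, and define the signed measure
$$\omega=\widehat Q_X+\frac{R}{\widehat\pi(X)}(\mathbf 1_Y-\widehat Q_X).$$
The augmented loss is
$$\int L_y\,\omega(dy)=\frac{R}{\widehat\pi(X)}L_Y-\frac{R-\widehat\pi(X)}{\widehat\pi(X)}\widehat H_X. \tag{3.1}$$
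By Assumption 2.1, $|\omega|(\mathcal Y)\le2/p$ and
$$\mathrm E(\omega\mid X)-Q^0_X=\Big\{\frac{\pi^0(X)}{\widehat\pi(X)}-1\Big\}(Q^0_X-\widehat Q_X). \tag{3.2}$$
The following standard bounds are our benchmarks.

**Lemma 3.1.** *There is a universal constant $C$ such that the following hold.*

*(i) The minimizer over $\mathcal F$ of the empirical augmented risk satisfies*
$$\mathcal E\le Cp^{-1}\big\{\sqrt{(\log N)/n}+\mathrm{Err}\big\}. \tag{3.3}$$

*(ii) A proper learner with two calls satisfies (3.3) with $\eta$ in place of $\mathrm{Err}$.*

*Proof.* The loss (3.1) is bounded by $1/p$, and its bias is at most $\mathrm{Err}/p$ by (3.2). Hoeffding's maximal inequality gives (i). The weighted cost $RL_Y/\widehat\pi(X)$ and the imputed cost $\widehat H_X$ belong to $\mathcal C$, and their biases are at most $\delta/p$ and $\varepsilon$. Fit both and keep the predictor with the smaller empirical augmented risk. The same maximal inequality, together with $\mathrm{Err}\le\eta$, gives (ii). □

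Thus consistency when one working model is correct everywhere is always cheap. The question is the cost of the product in (3.3).

### 3.2. Aggregated doubly-robust learners

We next construct a learner for losses that are convex in quantities which the solver can both minimize and maximize.

**Condition 3.1.** *There is a map $m:\mathcal A\to[-1,1]^d$ whose coordinates satisfy $\pm m_k\in\mathcal C$. There are convex functions $\varphi_y:\mathbb R^d\to\mathbb R$, $G$-Lipschitz in the supremum norm, and a map $\psi$ from $\mathcal M=\operatorname{conv}m(\mathcal A)$ to mixed predictions, such that*
$$\varphi_y(m(t))\le L_y(t),\qquad L_y(\psi(\mu))\le\varphi_y(\mu)\qquad(y\in\mathcal Y,\ t\in\mathcal A,\ \mu\in\mathcal M).$$

For a convex Lipschitz loss on $[-1,1]$ and $\mathcal C=\mathcal C_{\rm cvx}$, one can take $m$ and $\psi$ to be the identity.

Put $\sigma=2G/p$, and let $\omega_i$ be the measure $\omega$ of observation $i$. For $i=1,\dots,n$, perform the following steps.

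1. Draw $Z_i,\dots,Z_n\in\mathbb R^d$ with independent coordinates of density $e^{-|u|/\sigma}/(2\sigma)$. Use one fit to find $f\in\mathcal F$ that maximizes
$$-\sum_{j<i}\langle\xi_j,m(f(V_j))\rangle+\sum_{j\ge i}\langle Z_j,m(f(V_j))\rangle. \tag{3.4}$$
2. Carry out Step 1 independently $n$ times, and let $\mu_i$ be the average of the resulting functions $m\circ f$.
3. Set $\xi_i=\int\nabla\varphi_y(\mu_i(V_i))\,\omega_i(dy)$, where $\nabla$ denotes a subgradient.

The *aggregated learner* returns $\widehat f(v)=\psi\{n^{-1}\sum_i\mu_i(v)\}$.

This construction combines augmented gradients with the random playout method of Cesa-Bianchi and Shamir (2011) and Rakhlin et al. (2012). Laplace perturbations of the covariate points were used by Syrgkanis et al. (2016), and the smoothing argument follows Abernethy et al. (2014). See Buzaglo and Hazan (2026) for a related recent method for binary classes.

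## 4. Theoretical results

### 4.1. Conditions

The first condition says that the solver accepts (3.1) for all working models.

**Condition 4.1.** *$L_y-(1-p)L_{y'}\in\mathcal C$ for all $y,y'\in\mathcal Y$.*

The second condition describes a trade-off between two responses.

**Condition 4.2.** *There are a finitely supported law $q_0$ on $\mathcal Y$, distinct points $y_1,y_2$ in its support, and mixed predictions with $\operatorname{supp}\nu_0\subset\operatorname{supp}\nu_1=\operatorname{supp}\nu_2$, such that*

*(a) $\nu_0$ minimizes $\sum_yq_0(y)L_y$;*

*(b) $\nu_1-\nu_0$ and $\nu_2-\nu_0$ belong to $\mathcal C^*$;*

*(c) $L_{y_1}(\nu_1)=L_{y_1}(\nu_0)$, $L_{y_2}(\nu_2)=L_{y_2}(\nu_0)$, and $L_{y_1}(\nu_2)>L_{y_1}(\nu_0)$.*

**Remark 4.1.** Let $\mathcal Y=\{-1,1\}$, $\mathcal C=\mathcal C_L$, and $L(y,t)=\phi(yt)$ with $\phi$ convex on a symmetric interval. Suppose that some $t$ satisfies $\phi(t)<\phi(0)$ and $\phi(t)+\phi(-t)>2\phi(0)$. Choose $s\in(0,1)$ with $s\phi(t)+(1-s)\phi(-t)=\phi(0)$. Then Condition 4.2 holds with $q_0$ uniform, $y_1=1$, $y_2=-1$,
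$$\nu_0=\mathbf 1_0,\qquad\nu_1=\tfrac12\{\mathbf 1_0+s\mathbf 1_t+(1-s)\mathbf 1_{-t}\},$$
and $\nu_2$ the reflection of $\nu_1$. This covers the logistic, exponential and quadratic losses, and the hinge loss on any interval $[-u,u]$ with $u>1$.

### 4.2. Theoretical results for proper learners

**Theorem 4.1.** *Fix $L$, $\mathcal C$ and $p$.*

*(i) If Condition 4.1 holds, then a proper learner with one call satisfies (3.3) on every instance.*

*(ii) Otherwise, there are a law $q$ on $\mathcal Y$ and a response $y$ such that*
$$H+(L_y-H)/p\notin\mathcal C,\qquad\text{where } H=\textstyle\int L_{y'}\,q(dy').$$
*Fix any such $q$ and any $\gamma\in(0,1)$. There are $c>0$ and $N_0$ such that, whenever*
$$N\ge N_0,\qquad\max(n,1/\eta)\le N^{\gamma/20},\qquad T\le N^{1-\gamma}, \tag{4.1}$$
*every proper learner with $T$ calls has $\mathcal E\ge c\min(\delta,\varepsilon)$ on some instance.*

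*In this instance $V=X$ is uniform on a finite set, $\widehat\pi\equiv p$, $\widehat Q\equiv q$, and Assumption 2.2 holds in the supremum norm.*

The order $\min(\delta,\varepsilon)$ is attained by Lemma 3.1(ii). The exponent of $N$ cannot exceed one, since $N$ look-ups attain (3.3).

**Remark 4.2.** Take $\delta=\varepsilon=n^{-1/4}$ and $N=\lceil\exp(\log^2n)\rceil$. Exhaustive search has excess risk $O(n^{-1/2}\log n)$. In case (ii), every proper learner with polynomially many calls has worst-case excess risk of order at least $n^{-1/4}$. Hence the usual $n^{-1/4}$ requirement on the working models is statistically sufficient but computationally insufficient.

**Corollary 4.1.** *Let $\mathcal A$ be a compact interval, $L$ convex, and $\mathcal C=\mathcal C_{\rm cvx}$.*

*(i) Case (i) of Theorem 4.1 holds for every $p$ if and only if $L(y,t)=a(t)+b(y)t+c(y)$ for some functions $a,b,c$.*

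*(ii) If, on some subinterval, one $L_y$ is affine and another $L_{y'}$ is not, then case (ii) holds for every $p$.*

*(iii) For the expectile loss $|\tau-I(y<t)|(y-t)^2$ with $\mathcal Y=\mathcal A$, case (i) holds if and only if $1-p\le\min(\tau,1-\tau)/\max(\tau,1-\tau)$.*

*Proof.* Letting $p\to0$ in Condition 4.1 shows that $L_y-L_{y'}$ and $L_{y'}-L_y$ are both convex, hence affine. The converse is immediate. In (ii), $L_y-(1-p)L_{y'}$ is concave and not affine on the subinterval. In (iii), the losses are continuously differentiable. Between $y$ and $y'$ their second derivatives are $2\tau$ and $2(1-\tau)$, in either order, and elsewhere they agree. □

Part (ii) covers the quantile, Huber and hinge losses on sufficiently wide intervals. Part (iii) gives a sharp transition. For the 0.9-expectile, one call suffices when the probability of a missing response is at most $1/9$. Above $1/9$, nearly exhaustive search is necessary.

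The lower bound is a special case of a result on one-step losses. Suppose that we observe $n$ copies of $(V,O)$, where $O$ has law $P_v$ given $V=v$. Let the risk be $\mathrm E\,\Psi(P_V,f(V))$ for a known function $\Psi$ with values in $[0,1]$. Fix a working law $\widehat P$ and an observation $o^*$, and put $P^w=(\widehat P+w\mathbf 1_{o^*})/(1+w)$. The one-step loss at $o^*$ is
$$\ell(t)=\Psi(\widehat P,t)+\frac{\partial}{\partial w}\Psi(P^w,t)\Big|_{w=0+},$$
where the derivative is assumed to exist for each $t$.

**Proposition 4.1.** *Let $\mathcal C$ be a closed convex cone containing the constants, and suppose that $\ell\notin\mathcal C$. For all $\gamma,c_0\in(0,1)$ there are $c>0$ and $N_0$ with the following property. For $\eta\le1$ and under (4.1), every proper learner has $\mathcal E\ge c\eta$ on some problem in which $V$ is uniform on a finite set and each $P_v$ belongs to $\{P^w:0\le w\le c_0\eta\}$.*

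For example, the conditional relative risk loss discussed by van der Laan et al. (2024) is $(\mu_0+\mu_1)\log(1+e^t)-\mu_1t$, where $\mu_0,\mu_1$ are the two outcome regressions. At a treated unit with outcome zero, its one-step version is strictly concave whenever $\widehat\mu_1(1/\widehat\pi-1)>\widehat\mu_0$. Proposition 4.1 then applies on any bounded interval with $\mathcal C=\mathcal C_{\rm cvx}$.

### 4.3. Theoretical results for arbitrary learners

**Theorem 4.2.** *Under Condition 3.1, the aggregated learner makes $n^2$ calls and satisfies*
$$\mathcal E\le CGp^{-1}\big\{\sqrt{d(\log N)/n}+\mathrm{Err}\big\}$$
*on every instance, where $C$ is universal.*

For convex Lipschitz losses and $\mathcal C_{\rm cvx}$, the obstruction of Theorem 4.1 therefore disappears once the output may lie in the convex hull of $\mathcal F$. For weaker solvers, leaving the class need not help.

**Theorem 4.3.** *Fix $L$, $\mathcal C$ and $p$, and let Condition 4.2 hold. There are $c,C>0$ such that, whenever*
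$$\eta\log N\ge C\log(2nT/\eta),$$
*every learner with $T$ calls has $\mathcal E\ge c\min(\delta,\varepsilon)$ on some instance. In this instance $X=(V,U)$ is finitely valued, $\widehat\pi\equiv p$, and Assumption 2.2 holds in the supremum norm.*

For $\delta=\varepsilon=n^{-1/4}$ and polynomial $T$, one can take $\log N$ of order $n^{1/4}\log n$. The lower bound is then of order $n^{-1/4}$, while (3.3) is $O(n^{-3/8}\sqrt{\log n})$.

By Remark 4.1, the theorem applies to least squares with pseudo-responses confined to the range of a binary response. Thus, for general classes, the out-of-range pseudo-responses of the quadratic doubly-robust learner cannot be avoided.

### 4.4. Classification of finite losses

Let $\mathcal Y$ and $\mathcal A$ be finite. The *risk set* is the polytope
$$\mathcal S=\{(L_y(\nu))_{y\in\mathcal Y}:\nu\text{ is a mixed prediction}\}.$$
A point $s\in\mathcal S$ is *admissible* if no other point of $\mathcal S$ is coordinatewise at most $s$. An *admissible improvement* of $s$ is an admissible point $s'\le s$, possibly $s$ itself. Every point has at least one.

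**Theorem 4.4.** *Let $\mathcal C=\mathcal C_L$, and assume that no prediction minimizes every $L_y$. For every $p\in(0,1)$, exactly one of the following holds.*

*(i) Every point of $\mathcal S$ is admissible. Then a proper learner with one call satisfies (3.3).*

*(ii) Some point is inadmissible, and every point has a unique admissible improvement. Then the upper bound of Theorem 4.2 holds, while proper learners obey the lower bound of Theorem 4.1(ii).*

*(iii) Some point has two admissible improvements. Then the lower bounds of Theorems 4.1(ii) and 4.3 both hold.*

The multiclass 0–1 loss is of type (i), because $\sum_yL_y$ is constant.

The absolute loss on $\{1,\dots,K\}$ with $K\ge3$ is of type (ii). The responses $1$ and $K$ force an improvement to preserve the mean prediction. Among mixed predictions with a given mean, the one supported on adjacent integers is best for every response.

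Binary classification with rejection cost $r\in(0,1/2)$ is of type (iii). The point $(1/2,1/2)$ is improved by $(r,r)$ and by all nearby admissible points.

### 4.5. A separation without the solver model

The last result allows the algorithm to know the class completely. It uses the hardness of learning parity with noise (Blum et al., 1993).

**Assumption 4.1.** *Consider independent samples $(x,\langle s,x\rangle+e)$, where $x$ is uniform on $\mathbb F_2^d$ and $e$ is Bernoulli$(1/4)$. No polynomial-time algorithm recovers every $s$ with probability at least $1/3$ for all large $d$.*

**Theorem 4.5.** *For each $d$ there are an explicit loss, an explicit class with $\log N\le(d+1)^2$, and a family of instances with $p=1/(d+1)$, such that the following hold.*

*(i) Empirical risk minimization with nonnegative weights takes polynomial time.*

*(ii) At every $x$, one of the two working models is exactly correct. Hence $\mathrm{Err}=0$, and the augmented minimizer has $\mathcal E=O(d^2/\sqrt n)$.*

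*(iii) Under Assumption 4.1, no algorithm with sample size and running time polynomial in $d$ returns a member of the class with $\mathcal E\le p/10$ on all these instances for all large $d$.*

## 5. Conclusion and discussion

We characterized when a solver for complete data can be turned into a learner with a product-of-errors guarantee. A proper learner can do so efficiently exactly when the solver accepts the augmented loss itself. For finite losses and weighted empirical risk minimization, an arbitrary learner can do so exactly when admissible improvements are unique.

The lower bounds are worst-case over the class. They show that a successful method must use some structure of the class, such as convexity or a known sieve. They do not show that a particular class of trees or networks is hard, and they do not apply to a ball in a fixed reproducing kernel Hilbert space. Theorem 4.3 uses an auxiliary covariate that nearly determines the response. Theorem 4.5 has inverse polynomial overlap and concerns $\mathrm{Err}$ rather than its upper bound $\delta\varepsilon$. A cryptographic separation for $\delta\varepsilon$ under constant overlap remains open.

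## Appendix A: Proofs

The lower bounds hide one good predictor among random decoys. The good predictor has smaller true risk than the decoys. Yet, given any observation, its expected cost is at least that of a decoy for every cost in $\mathcal C$. We first show that such a predictor is very unlikely to be returned by any call.

### A.1. A planting lemma

Let $B\subset\mathcal A$ be finite, $\rho$ a law on $B$, and $\mathcal N$ a set of laws on $B$. We say that $\rho$ *$(\alpha,\beta)$-masks* $\mathcal N$ if the following holds. For all $M$, all $\nu_1,\dots,\nu_M\in\mathcal N$ and all $c_1,\dots,c_M\in\mathcal C$, there is a threshold $\tau$ such that $S(g)=\sum_vc_v(g(v))$ satisfies
$$\rho^{\otimes M}(S\le\tau)\ge\alpha,\qquad(\nu_1\otimes\dots\otimes\nu_M)(S<\tau)\le\beta. \tag{A.1}$$

Let $(A,O)$ be a random pair with $A\in B$. Denote the law of $A$ by $\nu$, and its law given $O=o$ by $\nu_o$. Let functions $H_a:\mathcal A\to[0,1]$, $a\in B$, be given, and put
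$$\bar H=\mathrm E\,H_A,\qquad r^\star=\mathrm E\,H_A(A).$$
Each $f^\star\in B^M$ defines a learning problem as follows. The variable $V$ is uniform on $\{1,\dots,M\}$. Given $V=v$, the rest of the observation has the law of $O$ given $A=f^\star(v)$. The risk is
$$\mathcal R(f)=M^{-1}\sum_vH_{f^\star(v)}(f(v)).$$
The working models do not depend on $f^\star$.

**Lemma A.1.** *Suppose that $\rho$ $(\alpha,\beta)$-masks a set containing $\nu$ and all $\nu_o$. Suppose also that $\alpha N\ge C_BM^2$, where $C_B$ is a sufficiently large constant depending only on $|B|$. Put*
$$\zeta=2n^2/M+e^{-M}+T\beta+2(T+1)/N.$$
*For every learner with $T$ calls there are $f^\star$ and $\mathcal F$ such that*
$$\mathcal E\ge\inf_{t\in\mathcal A}\bar H(t)-r^\star-\zeta.$$
*For every proper learner there are $f^\star$ and $\mathcal F$ such that*
$$\mathcal E\ge\bar H(\rho)-r^\star-\zeta-\sqrt{(\log N)/(2M)}.$$

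*Proof.* Independently draw $f^\star\sim\nu^{\otimes M}$, decoys $g_1,\dots,g_N\sim\rho^{\otimes M}$, and an index $J$ uniform among those exceeding $N/2$. Let $\mathcal F$ be the list of decoys with $g_J$ replaced by $f^\star$. We compare the actual run with a *reference run*. This run has the same data and internal randomness, but its calls are answered from $(g_1,\dots,g_N)$. We exclude four events.

The first event is that some set of the form $\{S\le\tau\}$ with $\rho^{\otimes M}$-measure at least $\alpha$ contains no $g_i$ with $i\le N/2$. These sets are traces of halfspaces of $\mathbb R^{M|B|}$ on $|B|^M$ points. By Sauer's lemma, there are at most $(|B|^M+1)^{M|B|+1}$ of them. Each is missed with probability at most $e^{-\alpha\lfloor N/2\rfloor}$. The event therefore has probability at most $e^{-M}$.

The second event is that two of $V_1,\dots,V_n$ coincide. Its probability is at most $n^2/M$.

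The third event is that the reference run receives, looks up or outputs the index $J$. That run is independent of $J$, so the probability is at most $2(T+1)/N$.

The fourth event is that the objective $S$ of some fit in the reference run satisfies
$$S(f^\star)<\min_{i\le N/2}S(g_i).$$
Condition on the data, the decoys and the internal randomness, outside the first two events. All calls of the reference run are then fixed. The coordinates $f^\star(v)$ are independent, with law $\nu_{O_i}$ if $v=V_i$ and law $\nu$ otherwise. Since $\mathcal C$ is a convex cone, each objective has the form used in (A.1). Its threshold satisfies $\min_{i\le N/2}S(g_i)\le\tau$. Hence the conditional probability of the fourth event is at most $T\beta$.

Outside these events, the two runs agree by induction over the calls. Indeed, removing $g_J$ changes no answer. Moreover, $f^\star$ can at best tie with a decoy from the first half, and that decoy has a smaller index.

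Let $\widehat f_0$ be the output of the reference run. Since risks lie in $[0,1]$ and $\mathrm E\mathcal R(f^\star)=r^\star$, the average excess risk is at least
$$\mathrm E\mathcal R(\widehat f_0)-r^\star-(\zeta-n^2/M).$$
At each unobserved $v$, the value $f^\star(v)$ has law $\nu$ given the reference run. Thus
$$\mathrm E\mathcal R(\widehat f_0)\ge\mathrm E\,M^{-1}\sum_v\bar H(\widehat f_0(v))-n/M.$$
The first term on the right is at least $\inf\bar H$. For a proper learner, $\widehat f_0$ is a decoy. Hoeffding's maximal inequality then bounds that term below by $\bar H(\rho)-\sqrt{(\log N)/(2M)}$. Some realization of $(f^\star,\mathcal F)$ has excess risk at least the average. □

### A.2. Two masking lemmas

**Lemma A.2.** *Let $\rho$ be uniform on $B$. Let $z\in\mathcal C^*$ satisfy $|z|\le h\rho$ with $h\le1/2$. For every $k\ge1$, $\rho$ masks $\{\rho+sz:0\le s\le1\}$ with*
$$\alpha=e^{-k-C\sqrt k},\qquad\beta=e^{-k+C\sqrt k+Chk},$$
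*where $C$ depends only on $|B|$.*

*Proof.* For $\lambda\ge0$, define on $B$
$$r_v=\frac{e^{-\lambda c_v}}{\mathrm E_\rho e^{-\lambda c_v}}\in(0,|B|],\qquad K_v=\mathrm E_\rho(r_v\log r_v-r_v+1).$$
The sum $\sum_vK_v$ is continuous in $\lambda$ and vanishes at zero. As $\lambda\to\infty$, it tends to $-\log\rho^{\otimes M}(S=\min S)$. If this limit is at most $k$, take $\tau=\min S$. Otherwise choose $\lambda>0$ with $\sum_vK_v=k$.

The likelihood ratio $\Lambda(g)=\prod_vr_v(g(v))$ is a strictly decreasing function of $S(g)$. On $(0,|B|]$ we have $x\log^2x\le C_1(x\log x-x+1)$. Under the product law $\Lambda\rho^{\otimes M}$, therefore, $\log\Lambda$ has mean $k$ and variance at most $C_1k$.

Choose $\tau$ so that $S\le\tau$ is equivalent to $\log\Lambda\ge k-2\sqrt{C_1k}$. Chebyshev's inequality and a change of measure give
$$\rho^{\otimes M}(S\le\tau)\ge\tfrac34e^{-k-2\sqrt{C_1k}}.$$

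We next show that $r_v(z)\le C_2hK_v$. Since $z$ has mass zero, $(\log r_v)(z)=-\lambda c_v(z)\le0$. If $\min r_v\ge1/2$, it follows that
$$r_v(z)\le(r_v-1-\log r_v)(z)\le h\,\mathrm E_\rho(r_v-1-\log r_v)\le C_2hK_v.$$
If $\min r_v<1/2$, then $K_v\ge(1-\log2)/(2|B|)$, while $r_v(z)\le h$. This proves the claim in both cases.

Consequently, $\mathrm E\Lambda\le e^{C_2hk}$ under $\otimes_v\nu_v$. Markov's inequality gives the second bound in (A.1). □

**Lemma A.3.** *Suppose that $\rho\ge\kappa>0$ on $B$, and let $b\in(0,1)$. Let $\mathcal N$ consist of $\rho$ and all laws $\nu$ with $\nu\ge b$ on $B$ and $\nu-\rho\in\mathcal C^*$. For every $k\ge4/b^2$, $\rho$ masks $\mathcal N$ with*
$$\alpha=\tfrac12e^{-2k/\kappa},\qquad\beta=2e^{-b^2k/2}.$$

*Proof.* Write $S=S_0+S_1$, where $S_0$ collects the coordinates with $\nu_v=\rho$. The sum $S_0$ has the same law under both product measures. Its $e^{-k}$-quantile $\tau_0$ satisfies
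$$\mathrm P(S_0<\tau_0)\le e^{-k}\le\mathrm P(S_0\le\tau_0).$$

Consider the other coordinates. Shift their costs so that $\min_Bc_v=c_v(a_v)=0$, and put $r_v=\max_Bc_v$. If at most $k$ of the $r_v$ are positive, take $\tau_1=0$. Then $S_1<\tau_1$ is impossible, and $\rho^{\otimes M}(S_1\le\tau_1)\ge\kappa^k\ge e^{-k/\kappa}$.

Otherwise choose $\lambda>0$ such that $s_v=\min(\lambda r_v,1)$ satisfies $\sum_vs_v^2=k$. Put
$$\widetilde\rho_v=(1-s_v)\rho+s_v\mathbf 1_{a_v},\qquad\tau_1=\sum_v(1-s_v)c_v(\nu_v)+\sqrt k/\lambda.$$
Under $\otimes_v\widetilde\rho_v$, the mean of $S_1$ is at most $\tau_1-\sqrt k/\lambda$, because $c_v(\rho)\le c_v(\nu_v)$. Its variance is at most $k/(4\lambda^2)$, since coordinates with $s_v=1$ are deterministic. Hence $S_1\le\tau_1$ has probability at least $3/4$ under this law. Also,
$$\sum_a\widetilde\rho_v(a)^2/\rho(a)\le1+s_v^2/\kappa.$$
The Cauchy–Schwarz inequality gives $\rho^{\otimes M}(S_1\le\tau_1)\ge\frac9{16}e^{-k/\kappa}$.

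For the other bound, let $\bar c_v=c_v/\max(1,\lambda r_v)\le c_v$. This function takes values in $[0,s_v/\lambda]$. Since $c_v(\nu_v)\ge br_v$, checking $s_v<1$ and $s_v=1$ separately gives
$$\bar c_v(\nu_v)\ge(1-s_v)c_v(\nu_v)+bs_v^2/\lambda.$$
Hoeffding's inequality for the sum of the $\bar c_v$ yields
$$(\otimes_v\nu_v)(S_1\le\tau_1)\le\exp\{-2(bk-\sqrt k)^2/k\}\le e^{-b^2k/2}.$$
Take $\tau=\tau_0+\tau_1$. Independence gives the first bound in (A.1), and a union bound gives the second. □

### A.3. Proof of Proposition 4.1

By (2.1), there is $z\in\mathcal C^*$ with $\ell(z)<0$. Let $\rho$ be uniform on $B=\operatorname{supp}z$. Rescale $z$ so that $|z|\le h\rho$, where $h\le1/2$ and $Ch\le\gamma/4$ for the constant $C$ of Lemma A.2.

Let $\theta=c_1\eta$ for a small constant $c_1\le c_0/2$, and put $w_a=\theta\{1+z(a)/\rho(a)\}$. Define
$$\mathrm P(A=a,\,O\in do)=\frac{\rho(a)}{1+\theta}\{\widehat P(do)+w_a\mathbf 1_{o^*}(do)\}.$$
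Given $A=a$, the observation has law $P^{w_a}$, and $0\le w_a\le c_0\eta$. Moreover,
$$\nu=\rho+\frac{\theta z}{1+\theta},\qquad\nu_{o^*}=\rho+\frac{\theta z}{\theta+\widehat P\{o^*\}},\qquad\nu_o=\rho\quad(o\ne o^*).$$
Thus Lemma A.2 applies.

Put $H=\Psi(\widehat P,\cdot)$ and $H_a=\Psi(P^{w_a},\cdot)$. On the finite set $B$, we have $H_a=H+w_a(\ell-H)+o(\theta)$ as $\theta\to0$. Therefore
$$\begin{aligned}\bar H(\rho)&=H(\rho)+\theta(\ell-H)(\rho)+o(\theta),\\ r^\star&=H(\rho)+\theta H(z)+\theta(\ell-H)(\rho+z)+o(\theta).\end{aligned}$$
For sufficiently small $c_1$, it follows that
$$\bar H(\rho)-r^\star=-\theta\ell(z)+o(\theta)\ge c_1|\ell(z)|\eta/2. \tag{A.2}$$

Set $K=N^{\gamma/20}$, $M=\lceil K^4\rceil$ and $k=(1-\gamma/2)\log N$. As $N\to\infty$, Lemma A.2 gives
$$\alpha N=N^{\gamma/2-o(1)},\qquad T\beta\le N^{-\gamma/4+o(1)}.$$
Since $M^2\le4N^{2\gamma/5}$, Lemma A.1 applies for large $N$. Under (4.1), $\zeta+\sqrt{(\log N)/(2M)}=o(1/K)$, whereas $\eta\ge1/K$. The result follows from (A.2). □

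### A.4. Proof of Theorem 4.1

For $R=0$, the loss (3.1) is $\widehat H_X\in\mathcal C$. For $R=1$, it equals
$$\frac1{\widehat\pi(X)}\Big[\int\{L_Y-(1-p)L_{y'}\}\,\widehat Q_X(dy')+\{\widehat\pi(X)-p\}\widehat H_X\Big].$$
Under Condition 4.1, this belongs to $\mathcal C$ by (2.1). One fit then computes the minimizer of Lemma 3.1(i).

If Condition 4.1 fails at $(y,y')$, then $q=\mathbf 1_{y'}$ has the property stated in (ii). Now fix any pair $(q,y)$ with that property. Let $\widehat P$ be the law of $O=(R,RY)$ when $R\sim\text{Bernoulli}(p)$ and $Y\sim q$ are independent, and let $o^*=(1,y)$. The law $P^w$ corresponds to
$$\pi^0=\frac{p+w}{1+w},\qquad Q^0=\frac{pq+w\mathbf 1_y}{p+w}.$$
Hence $0\le\pi^0-p\le w$ and $\mathrm{TV}(q,Q^0)\le w/p$. The conditional risk is $\Psi(P^w,\cdot)=(pH+wL_y)/(p+w)$, so $\ell=H+(L_y-H)/p\notin\mathcal C$. Apply Proposition 4.1 with $c_0=p$. □

### A.5. Proof of Theorem 4.2

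We may assume that $\log N\le n$. Let $f^\circ$ minimize the risk in $\mathcal F$, and write $m^\circ=m\circ f^\circ$. Note that $\|\xi_i\|_1\le\sigma$.

*Step 1: a smoothing inequality.* Let $h:\mathbb R^d\to\mathbb R$ be convex and Lipschitz, let $\|\xi\|_1\le\sigma$, and let $Z$ be distributed as $Z_1$. We claim that
$$h(-\xi)+\langle\xi,\mathrm E\nabla h(Z)\rangle\le\mathrm Eh(Z). \tag{A.3}$$
Adding an affine function to $h$ changes both sides equally. We may thus assume that $h\ge0$ and $h(-\xi)=0$. Integration by parts gives $\mathrm E\nabla h(Z)=\sigma^{-1}\mathrm E\{h(Z)\operatorname{sign}Z\}$, which proves (A.3).

*Step 2: the linear regret.* Let $\Phi_i$ be the maximum of (3.4) over $\mathcal F$, averaged over fresh noise. For $i=n+1$ there is no noise. Let $h(u)$ be the same average with $Z_i$ fixed at $u$. Then $\Phi_i=\mathrm Eh(Z)$ and $\Phi_{i+1}=h(-\xi_i)$.

The vector $\widetilde\mu_i=\mathrm E\nabla h(Z)$ is the conditional mean of each of the $n$ terms averaged in $\mu_i(V_i)$. Hence $\mathrm E\|\mu_i(V_i)-\widetilde\mu_i\|_2\le\sqrt{d/n}$. Summing (A.3) over $i$ gives
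$$\sum_i\langle\xi_i,\widetilde\mu_i-m^\circ(V_i)\rangle\le\Phi_1.$$
A coordinate of $Z$ has moment generating function at most $e^{2s^2\sigma^2}$ for $|s|\sigma\le1/2$. Thus $\Phi_1\le(\log N)/s+2s\sigma^2nd$ for such $s>0$. Taking $s=\sqrt{(\log N)/(nd)}/(2\sigma)$, we obtain
$$\frac1n\sum_i\mathrm E\langle\xi_i,\mu_i(V_i)-m^\circ(V_i)\rangle\le3\sigma\sqrt{\frac{d\log N}n}+\sigma\sqrt{\frac dn}. \tag{A.4}$$

*Step 3: the bias.* Put $\Gamma(v,\mu)=\mathrm E\{\varphi_Y(\mu)\mid V=v\}$. The function $\mu_i$ depends on observation $i$ only through $V_i$. The quantity
$$\langle\nabla\varphi_y(\mu_i(V_i)),\mu_i(V_i)-m^\circ(V_i)\rangle$$
is bounded by $2G$ in absolute value. By convexity, it is at least $\varphi_y(\mu_i(V_i))-\varphi_y(m^\circ(V_i))$. Equation (3.2) and Condition 3.1 now give
$$\mathrm E\langle\xi_i,\mu_i(V_i)-m^\circ(V_i)\rangle\ge\mathrm E\Gamma(V_i,\mu_i(V_i))-\mathcal R(f^\circ)-4G\,\mathrm{Err}/p. \tag{A.5}$$

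*Step 4: the population risk.* Permuting $V_i,\dots,V_n$, together with the noise vectors attached to them, changes no objective in rounds $1,\dots,i$. Hence $(\mu_i,V_j)$ has the same law for all $j\ge i$. With $k=n-i+1$,
$$\mathrm E\Gamma(V_i,\mu_i(V_i))=\mathrm E\,k^{-1}\sum_{j\ge i}\Gamma(V_j,\mu_i(V_j)).$$

We use the vector contraction inequality of Maurer (2016). If the functions $h_j$ are $G$-Lipschitz in the Euclidean norm and the $\epsilon$'s are independent random signs, it states that
$$\mathrm E\sup_\mu\sum_j\epsilon_jh_j(\mu(v_j))\le\sqrt2\,G\,\mathrm E\sup_\mu\sum_{j,l}\epsilon_{jl}\mu_l(v_j).$$
For $k$ points and the convex hull of $\{m\circ f:f\in\mathcal F\}$, the right side is at most $2G\sqrt{kd\log N}$. By symmetrization,
$$\mathrm E\int\Gamma(v,\mu_i(v))\,\mathrm P_V(dv)\le\mathrm E\Gamma(V_i,\mu_i(V_i))+4G\sqrt{d(\log N)/k}.$$
Average over $i$, using $\sum_{k\le n}k^{-1/2}\le2\sqrt n$. By Condition 3.1 and Jensen's inequality, $\mathrm E\mathcal R(\widehat f)$ is at most the average of the left sides. The result follows from (A.4) and (A.5). □

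### A.6. Proof of Theorem 4.3

Put $\bar L_y=L_y-L_y(\nu_0)$ and $\Delta=(1/p-1)\bar L_{y_1}(\nu_2)>0$. Let $\theta=c_1\eta$ for a small constant $c_1$, and let $\kappa=q_0(y_1)\Delta\theta/2\le1/2$. Denote the uniform law on $B=\operatorname{supp}\nu_1$ by $u_B$, and define
$$\rho=(1-\kappa)\nu_0+\kappa u_B,\qquad\nu_j'=(1-\kappa)\nu_j+\kappa u_B\quad(j=1,2),\qquad w_a=\theta\frac{\nu_2'(a)}{\nu_1'(a)}.$$
Both $\nu_j'$ are bounded below on $B$ by a constant $b_0>0$, so $w_a\le\theta/b_0$. By Condition 4.2(b), $\nu'_j-\rho\in\mathcal C^*$.

*Construction.* The auxiliary covariate $U$ takes values in $\operatorname{supp}q_0$. We define the law of $(A,R,Y)$ given $U$, with $R$ and $Y$ independent given $(A,U)$.

- If $U\ne y_1$, let $A\sim\rho$, $\mathrm P(R=1\mid A,U)=p$ and $Y=U$.
- If $U=y_1$, let $A\sim(\nu_1'+\theta\nu_2')/(1+\theta)$. Given $A=a$, let $R=1$ with probability $(p+w_a)/(1+w_a)$. Let $Y=y_2$ with probability $w_a/(p+w_a)$, and $Y=y_1$ otherwise.

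The probability $\chi=\mathrm P(Y=y_2\mid U=y_1)$ is $O(\theta)$. Set
$$\mathrm P(U=y_1)=\frac{q_0(y_1)}{1-\chi},\qquad\mathrm P(U=y_2)=q_0(y_2)-\frac{\chi\, q_0(y_1)}{1-\chi},$$
and $\mathrm P(U=y)=q_0(y)$ for the other $y$. For small $c_1$ this is a probability law, and $Y\sim q_0$.

Use the construction of Section A.1 with $O=(U,R,RY)$ and $H_a=\mathrm E(L_Y\mid A=a)$. Take $X=(V,U)$, $\widehat\pi\equiv p$ and $\widehat Q_X=\mathbf 1_U$. Then $\pi^0\ge p$, and both working models have uniform error at most $\theta/(pb_0)\le\eta$. Thus Assumptions 2.1 and 2.2 hold for every $f^\star$.

*Masking.* Given $U=y_1$, the joint probabilities of $A=a$ with a missing response, an observed $y_1$ and an observed $y_2$ are, respectively,
$$\frac{(1-p)\nu_1'(a)}{1+\theta},\qquad\frac{p\,\nu_1'(a)}{1+\theta},\qquad\frac{\theta\,\nu_2'(a)}{1+\theta}.$$
Hence every $\nu_o$ is one of $\rho,\nu_1',\nu_2'$. The marginal $\nu$ is a mixture of these laws and is at least $b=q_0(y_1)b_0$ on $B$. Lemma A.3 applies, with $\kappa/|B|$ in place of $\kappa$.

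*The risk gap.* Since $Y\sim q_0$, Condition 4.2(a) gives $r^\star-\inf\bar H=\mathrm E\bar L_Y(A)$. Given any $U\ne y_1$, the mean of $\bar L_Y(A)$ is at most $\kappa$. Given $U=y_1$, it equals
$$\begin{aligned}&\sum_a\frac{\nu_1'(a)(1+w_a)}{1+\theta}\Big[\bar L_{y_1}(a)+\frac{w_a}{p+w_a}\{\bar L_{y_2}(a)-\bar L_{y_1}(a)\}\Big]\\&\quad=\frac{\bar L_{y_1}(\nu_1')}{1+\theta}+\frac\theta p\bar L_{y_2}(\nu_2')-\theta\Big(\frac1p-1\Big)\bar L_{y_1}(\nu_2')+O(\theta^2)\\&\quad\le\kappa-\theta\Delta+O(\theta^2).\end{aligned}$$
The last step uses Condition 4.2(c) and $\kappa=O(\theta)$. For small $c_1$, it follows that
$$\inf\bar H-r^\star\ge q_0(y_1)\theta\Delta-\kappa-O(\theta^2)\ge\kappa/2.$$

*Parameters.* Put $K=C_1nT/\eta$, $M=\lceil K^2\rceil$ and $k=4b^{-2}\log K$, with $C_1\ge3$. Lemma A.3 gives $\beta=2K^{-2}$ and $\log(1/\alpha)=O(\eta^{-1}\log K)$. If $N\ge K^2$, then $\zeta=O(\eta/C_1^2)$. Choose $C_1$ so that this is at most $\kappa/4$. Then choose the constant $C$ of the theorem so that $N\ge K^2$ and $\alpha N\ge C_BM^2$. Lemma A.1 gives $\mathcal E\ge\kappa/4$, which is a constant multiple of $\eta$. □

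### A.7. Proof of Theorem 4.4

Let $\mathcal D=\operatorname{span}(\mathcal S-\mathcal S)$ and $\mathcal D_+=\{x\in\mathcal D:x\ge0\}$. The loss vectors $(L_y(z))_y$ of the measures $z\in\mathcal C_L^*$ are exactly the elements of $\mathcal D_+$. Every point of $\mathcal S$ is admissible if and only if $\mathcal D_+=\{0\}$.

*Proper learners.* If $\mathcal D_+=\{0\}$, then (2.1) gives $-L_y\in\mathcal C_L$ for all $y$. Condition 4.1 follows, which proves (i).

Otherwise take a nonzero $x\in\mathcal D_+$. Suppose first that all its coordinates are positive. Then $\dim\mathcal D\ge2$, since otherwise an endpoint of the segment $\mathcal S$ would minimize every $L_y$. Move $x$ in a linearly independent direction of $\mathcal D$ until a coordinate vanishes. In all cases we obtain $x\in\mathcal D_+$ with $x_y=0<x_{y'}$ for some $y,y'$. Since $x_y-(1-p)x_{y'}<0$, Condition 4.1 fails. This proves the proper lower bounds in (ii) and (iii).

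*Case (ii).* We verify Condition 3.1. Let $\mathcal Y_0$ consist of the responses $y$ such that $x_y=0$ for all $x\in\mathcal D_+$. By summing elements of $\mathcal D_+$, choose $x^\circ\in\mathcal D_+$ that is positive at every $y\notin\mathcal Y_0$. By (2.1), $\pm L_y\in\mathcal C_L$ for $y\in\mathcal Y_0$.

Put $m=(L_y)_{y\in\mathcal Y_0}$. For $\mu\in\mathcal M$, define
$$\mathcal S_\mu=\{s\in\mathcal S:s|_{\mathcal Y_0}=\mu\},\qquad\varphi_y(\mu)=\min_{s\in\mathcal S_\mu}s_y.$$
By linear programming duality, $\varphi_y$ is the restriction of a maximum of finitely many affine functions. It is therefore convex and Lipschitz. Clearly $\varphi_y(m(t))\le L_y(t)$. It remains to show that $(\varphi_y(\mu))_y\in\mathcal S$, since $\psi(\mu)$ can then be a mixed prediction with this loss vector.

Let $a(s)$ denote the unique admissible improvement of $s$. It lies in the same fiber $\mathcal S_\mu$ as $s$, because $s-a(s)\in\mathcal D_+$. Suppose that $s$ is in the relative interior of $\mathcal S$. For small $\lambda>0$, the point $s+\lambda x^\circ$ belongs to $\mathcal S$ and lies above every $s'\in\mathcal S_\mu$ sufficiently close to $s$. Uniqueness gives
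$$a(s')=a(s+\lambda x^\circ)=a(s).$$
Thus $a$ is locally constant, and hence constant, on the convex set $\mathcal S_\mu\cap\operatorname{ri}\mathcal S$. This set is dense in $\mathcal S_\mu$. The constant value is therefore the least element of $\mathcal S_\mu$, namely $(\varphi_y(\mu))_y$.

This proves the claim for $\mu\in\operatorname{ri}\mathcal M$. Continuity of the $\varphi_y$ and closedness of $\mathcal S$ extend it to $\mathcal M$. The set $\mathcal Y_0$ is nonempty, since otherwise $\mathcal S$ would have a least element. Theorem 4.2 now applies.

*Case (iii).* We verify Condition 4.2. First note that an admissible point $s'$ minimizes $\sum_ys_y$ over $\{s\in\mathcal S:s\le s'\}$. By linear programming duality, it minimizes over $\mathcal S$ a linear function with strictly positive coefficients.

Let $s$ have two admissible improvements, and put $\mathcal P=\{s'\in\mathcal S:s'\le s\}$. Join their two positive coefficient vectors by a segment. Some vector $w$ on this segment has two distinct minimizers over $\mathcal P$. Otherwise the minimizing vertex would be locally constant, and hence constant, along the segment.

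Write these two minimizers as $s^\circ\pm x$. Since $w>0$ and $\langle w,x\rangle=0$, the vector $x$ has coordinates of both signs. The midpoint $s^\circ$ also minimizes $\langle w,\cdot\rangle$ over $\mathcal P$, so it is admissible in $\mathcal S$. It therefore minimizes $\langle q_0,\cdot\rangle$ over $\mathcal S$ for a strictly positive probability vector $q_0$.

The vector $u=s-s^\circ$ satisfies $u\ge|x|$. Let
$$\tau_1=\min_{x_y>0}u_y/x_y,\qquad\tau_2=\min_{x_y<0}u_y/|x_y|,$$
with the minima attained at $y_1$ and $y_2$. The vector $u-\tau_1x$ is nonnegative and vanishes at $y_1$. The vector $u+\tau_2x$ is nonnegative, vanishes at $y_2$, and is positive at $y_1$.

Let $\alpha_0,\alpha_+,\alpha_-$ be mixed predictions with loss vectors $s$, $s^\circ+x$ and $s^\circ-x$. Put $\nu_0=(\alpha_++\alpha_-)/2$ and
$$\nu(\tau)=\lambda\alpha_0+(1-\lambda)\nu_0+\lambda\tau(\alpha_+-\alpha_-)/2.$$
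The loss vector of $\nu(\tau)$ is $s^\circ+\lambda(u+\tau x)$. For small $\lambda>0$, both $\nu_1=\nu(-\tau_1)$ and $\nu_2=\nu(\tau_2)$ give positive weight to each of $\alpha_0,\alpha_+,\alpha_-$. Hence Condition 4.2 holds, and Theorem 4.3 applies. □

### A.8. Proof of Theorem 4.5

The class is suggested by robust subspace recovery (Hardt and Moitra, 2013). Let $X=V$ be uniform on $\mathbb F_2^d$, $\mathcal Y=\mathbb F_2$, and $p=1/(d+1)$. A prediction is a pair $(D,k)$ with $D\subset\mathbb F_2$ and $k\in\{0,\dots,d+1\}$. Its loss is
$$L(y,(D,k))=\tfrac12\{I(y\notin D)+pk\}.$$
For each subspace $W\subset\mathbb F_2^{d+1}$, the class contains
$$f_W(x)=(\{y:(x,y)\in W\},\ \dim W).$$
There are at most $2^{(d+1)^2}$ subspaces, each represented by a basis.

(i) Given points $(x_j,y_j)$ with rational weights $w_j\ge0$, an optimal $W$ is the span of the points in an index set $J$ that minimizes
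$$\sum_{j\notin J}w_j+p\Big(\sum_jw_j\Big)\operatorname{rank}\{(x_j,y_j):j\in J\}.$$
This function of $J$ is submodular and computable in polynomial time. Such functions can be minimized in polynomial time (Schrijver, 2000).

(ii) Let $\widehat\pi\equiv p$, and let $\widehat Q$ be uniform. An instance is indexed by $s\in\mathbb F_2^d$ and $E\subset\mathbb F_2^d$. For $x\notin E$, let $Y=\langle s,x\rangle$ and $\pi^0(x)=p$. For $x\in E$, let $Y$ be uniform and $\pi^0(x)=1$. One working model is correct at each $x$, and Lemma 3.1(i) gives the stated rate.

(iii) Let $W_s=\{(x,\langle s,x\rangle):x\in\mathbb F_2^d\}$. Suppose that $|E|\le p2^d$ and $d\ge3$. Then $2\mathcal R(f_{W_s})\le1-p/2$. For the other subspaces there are three cases.

- If $W$ is the whole space, then $2\mathcal R(f_W)=1$.
- If $\dim W=d$ and $W\ne W_s$, then $\mathrm P\{(X,Y)\in W\}\le1/2+p$. Hence $2\mathcal R(f_W)\ge1$.
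- If $\dim W=k<d$, then $2\mathcal R(f_W)\ge1-2^{k-d}+pk\ge1-2^{-d}$, by concavity in $k$.

For large $d$, every $W\ne W_s$ thus has excess risk at least $p/5$. An algorithm with $\mathcal E\le p/10$ returns $W_s$ with probability at least $1/2$.

Now put each $x$ in $E$ independently with probability $p/(1+p)$. By Chebyshev's inequality, $|E|\le p2^d$ with probability $1-o(1)$. Repeated covariates occur with probability at most $n^22^{-d}$. Up to that total variation error, the observations are independent and have the following law. The covariate $X$ is uniform, $R$ is an independent Bernoulli variable with mean $2p/(1+p)$, and an observed response is $\langle s,X\rangle$ plus independent Bernoulli$(1/4)$ noise.

Such data can be generated from the samples in Assumption 4.1 by erasing responses at random. The algorithm would then recover every $s$ with probability at least $1/2-o(1)$ in polynomial time, contrary to that assumption. □
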